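# Efficiently Computable Function Norms Cannot Control Generalization in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay and the path norm are properties of the weights of a network, whereas learning theory measures the complexity of the function that the weights compute. Norms of this function are NP-hard to compute exactly, but some can be estimated by sampling. We show that no efficient estimate can control generalization in ReLU networks with two or more hidden layers, unless satisfiability has small circuits. This holds on every data distribution of sufficient entropy, and logarithmic entropy suffices under the nonuniform exponential time hypothesis. First, every efficiently estimable function norm gives a negligible penalty to some network that memorizes the sample and vanishes on almost all other data. Second, every efficient distribution-free generalization bound that depends only on the function and the sample is vacuous on every network. Third, with three or more hidden layers we determine the price of depending on the weights. On $n$ examples, a subnetwork of path norm $B$ that computes zero can force any efficient bound up to order $B^2/n$, which is the rate of the classical margin bound. The two rates agree up to logarithmic factors for uniform inputs, among others. The negative results fail with one hidden layer, and they fail if NP has polynomial-size circuits.

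## 1 Introduction

For linear models and kernel machines, the usual regularizer has three properties at once. It depends only on the predictor, it can be computed efficiently, and it controls generalization. For deep networks, each pair of these properties is available. The path norm is efficient and controls generalization (Neyshabur et al., 2015), but it differs between networks that compute the same function. Its infimum over such networks is a function norm that controls generalization (E and Wojtowytsch, 2020), but it comes with no efficient algorithm. A weighted $L_2$ norm depends only on the function and is easily estimated from samples.

Rannen Triki et al. (2016) proposed to obtain all three properties together. They proved that every function norm is NP-hard to compute exactly at depth four, and therefore turned to stochastic estimates of weighted $L_2$ and Sobolev norms. Their hardness proof detects whether a function is exactly zero, so it places no restriction on such estimates. Their generalization proof applies concentration to one fixed function, so it does not cover a function selected using the sample. This leaves open whether some norm, with some estimator, achieves their goal.

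The question has remained relevant. Dependence on the parametrization is a standard objection to complexity measures (Dinh et al., 2017), and invariance has guided the design of new ones (Liang et al., 2019). The function spaces induced by weight penalties are now well studied, both for one hidden layer (Savarese et al., 2019; Ongie et al., 2020) and at greater depth (Nakhleh and Nowak, 2026; Ongie and Parhi, 2026).

Existing negative results do not settle it. Hardness results for particular quantities, such as the Lipschitz constant (Virmaux and Scaman, 2018), concern worst-case networks. Nagarajan and Kolter (2019) construct distributions on which uniform convergence fails, and Gastpar et al. (2023) show that no bound is tight for all distributions and algorithms. Both arguments are information-theoretic, and both allow a function space bound to succeed on favourable data. Closer in method are the analogues of Rice's theorem for circuits (Borchert and Stephan, 2000; Impagliazzo et al., 2017), in which sensitivity of a property to a small change of the function yields a satisfiability algorithm. Undetectable backdoors (Goldwasser et al., 2022; Bogdanov et al., 2026) hide chosen behaviour in the weights, with security resting on cryptographic assumptions.

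In this work, we show that the three properties are incompatible, on every distribution of sufficient entropy and under a worst-case assumption. After fixing definitions (Section 2), we prove that no efficient function space regularizer penalizes all memorizing networks (Section 3). We deduce that efficient function space bounds are vacuous on every network (Section 4). We then show that the classical bound in terms of the path norm has the best rate that an efficient bound can guarantee over equivalent weights (Section 4.1). Finally, we check that the hypotheses are needed (Section 4.2).

## 2 Function space regularizers and bounds

Let $\mathcal X=[0,1]^d$, let $P$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $S\sim P^n$ be the training sample. The error of $f$ under a distribution $D$ is $\operatorname{err}_D(f)=D(yf(x)\le0)$.

We consider networks of depth $L$, that is, with $L-1$ hidden layers. They have arbitrary widths, rational weights and biases, and activation $\sigma(z)=\max(z,0)$. A network $W$ computes $f_W:\mathbb R^d\to\mathbb R$. Its *path norm* $\|W\|$ is its output on the all-ones input after every weight and bias is replaced by its absolute value. It bounds both $\sup_{\mathcal X}|f_W|$ and the $\ell_\infty$-Lipschitz constant of $f_W$. The *size* of $W$ is the larger of its path norm and its description length in bits.

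We write $W\oplus V$ for two networks placed side by side with their outputs added, so that $\|W\oplus V\|\le\|W\|+\|V\|$. A network $V$ is *dead* if $f_V=0$ on all of $\mathbb R^d$.

**Definition 1 (Entropy).** $P$ has *entropy $h$ at resolution $1/q$ on $r$ coordinates*, for an integer $q\ge1$, if there is a set $I$ of $r$ coordinates such that two independent inputs satisfy
$$\Pr\Big[\max_{i\in I}|x_i-x_i'|<1/q\Big]\le2^{-h}.$$

For 8-bit images one can take $q=255$, and $h$ is then the collision entropy. For uniform inputs one can take $q=4$ and $h=r$, for any $r\le d$. Nothing is assumed about the labels.

Throughout, $C_0,C_1,C_2,N_0$ are sufficiently large absolute constants, and $N\ge\max\{n,d,L,q,N_0\}$ is an integer. Let $\mathcal W$ be the finite set of depth-$L$ networks of size at most $N^{C_0}$.

**Definition 2 (Score).** A *score of cost $T$* is a map $A:\mathcal W\to\mathbb R$ such that, for every $t$, some Boolean circuit of size at most $T$ decides from the description of $W\in\mathcal W$ whether $A(W)\le t$. For $W$ of size at most $N$, put
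$$A^*(W)=\max\{A(W\oplus V):\ V\text{ dead},\ W\oplus V\in\mathcal W\}.$$
Let $A^B(W)$ be the same maximum restricted to $\|V\|\le B$.

If $A$ depends only on the function, then $A^*=A^B=A$. The circuit can inspect all the weights, and it may depend on $P$ in any way.

Randomized estimators are included. Suppose that an estimator lands in a prescribed interval, depending on $W$, with probability $2/3$. The median of $N^{O(1)}$ runs, with suitably fixed coins, then lands in that interval for all $W\in\mathcal W$ (Adleman, 1978). In particular, sampling estimates of weighted $L_2$ and Sobolev norms to inverse polynomial accuracy give scores of cost $N^{O(1)}$.

**Definition 3 (Bound).** A *$\delta$-valid bound of cost $T$* is a family of scores $A(\cdot,S)$ of cost $T$, measurable in $S$, with the following property. For every distribution $D$, with probability at least $1-\delta$ over $S\sim D^n$,
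$$\operatorname{err}_D(f_W)\le A(W,S)\qquad\text{for all }W\in\mathcal W.$$

This is the form of VC, Rademacher and margin bounds. A bound that also receives unlabeled examples is covered by counting them in $n$.

Let $\operatorname{sat}(k)$ be the size of the smallest circuit that decides satisfiability of 3-CNF formulas in $k$ variables. A formula is given as a subset of the $8k^3$ ordered triples of literals. Our results use the following condition.

**Condition (H).** $P$ has entropy $h$ at resolution $1/q$ on $r$ coordinates, and an integer $k$ satisfies
$$100\log_2N\le k\le N,\qquad 20k\le h,\qquad \operatorname{sat}(k)>N^{C_1}T.$$

Suppose that $T$ is polynomial in $N$. The nonuniform exponential time hypothesis (cf. Impagliazzo and Paturi, 2001) states that $\operatorname{sat}(k)\ge2^{\Omega(k)}$. It gives (H) with $k=O(\log N)$ as soon as $h$ exceeds a sufficiently large multiple of $\log N$. The weaker assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ gives (H) for infinitely many $N$ when $h\ge N^{c}$, for any fixed $c>0$.

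## 3 Hardness of penalizing memorization

Our first result says that a random sample can be written into any network without raising the score above its value on equivalent weights.

**Proposition 1.** *Let $L\ge3$, assume (H), and let $A$ be a score of cost $T$. Fix a network $W$ of size at most $N$, an integer $a$ with $|a|\le2N$, and $J\le N^4$. With probability at least $1-1/N$ over $(x_j,y_j)_{j\le J}\sim P^J$, there is a network $V$ with $W\oplus V\in\mathcal W$ such that*

1. *$f_V(x_j)=ay_j$ for all $j$;*
2. *$P(f_V(x)\ne0)\le1/N$;*
3. *$A(W\oplus V)\le A^*(W)$.*

The proof uses a network that is dead when a formula is unsatisfiable, an idea taken from Rannen Triki et al. (2016). Our version is periodic, so that it can be applied to a hash of the input. Put $\tau=1/40$, and write $\langle z\rangle$ for the distance from $z$ to $\mathbb Z$.

**Lemma 1.** *For a 3-CNF formula $\varphi$ in $k$ variables and a half-integer $R>1$, there is a function $g_\varphi:\mathbb R^k\to[0,1]$ with these properties.*

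- *(a) If $\varphi$ is unsatisfiable, then $g_\varphi=0$ everywhere.*
- *(b) $g_\varphi(u)=0$ unless every $u_i$ is within $2\tau$ of $\{0,\frac14\}+\mathbb Z$.*
- *(c) If $w\in\{0,1\}^k$ satisfies $\varphi$, $\|u\|_\infty<R$, and $\langle u_i-w_i/4\rangle\le\tau$ for all $i$, then $g_\varphi(u)=1$.*
- *(d) Suppose that each $u_i(x)$ is computed at depth $\ell$ with path norm at most $U$, where depth one means affine. Then $g_\varphi(u(x))$ is computed at any depth at least $\ell+2$ with path norm $O(k^3R(U+R))$. This network can be written down in time polynomial in $k$, $R$, its depth and the descriptions of the $u_i$.*

The construction is given in the Supplementary Material, Section A. The hardness assumption enters only through the next lemma.

**Lemma 2.** *Assume (H), and let $A$ have cost $T$. Let $\xi$ be a random seed. Suppose that, for each value of $\xi$, a circuit of size $N^{O(1)}$ maps $\varphi$ to a network $W(\varphi,\xi)\in\mathcal W$. Suppose also that $A(W(\varphi,\xi))\le t$ whenever $\varphi$ is unsatisfiable. Then some satisfiable $\varphi$ has*
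$$\Pr_\xi[A(W(\varphi,\xi))>t]<N^{-2}.$$

Here the implied exponent is an absolute constant, and $C_1$ is chosen after it.

*Proof.* Otherwise, draw $N^2(8k^3+1)$ independent seeds. A given satisfiable formula has score at most $t$ on all of them with probability at most $e^{-8k^3-1}$. There are at most $2^{8k^3}$ formulas, so some list of seeds detects every satisfiable formula. It detects no unsatisfiable one. Hard-wiring this list gives $\operatorname{sat}(k)\le N^{O(1)}T$, contrary to (H). ∎

To prove Proposition 1, we feed $g_\varphi$ a random affine hash of the input, conditioned to send a training point to a satisfying assignment. Since the training point is itself random, the conditioning barely changes the distribution of the hash, and Lemma 2 applies. This use of hashing follows Valiant and Vazirani (1986) and the leftover hash lemma (Impagliazzo et al., 1989). The proof is in Section C.

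**Corollary 1.** *Let $L\ge3$ and assume (H). Let $\Omega$ be any norm or seminorm on functions, and suppose that a score of cost $T$ satisfies*
$$\Omega(f_W)/K-\eta\ \le\ A(W)\ \le\ K\,\Omega(f_W)+\eta\qquad(W\in\mathcal W).$$
*With probability at least $1-1/N$ over $S$, some network in $\mathcal W$ computes a function $f$ that interpolates $S$, vanishes outside a set of probability $1/N$, and has $\Omega(f)\le2K\eta$.*

*Proof.* Apply Proposition 1 with $W=0$, $a=1$ and $J=n$. As $\Omega(0)=0$, we have $A^*(W)\le\eta$. Hence $\Omega(f_V)/K-\eta\le\eta$. ∎

Consider the objective $\hat{\mathcal R}(f)+\lambda\Omega(f)^2$ on $\mathcal W$, where $\hat{\mathcal R}$ is the empirical square or hinge risk. The memorizing network has objective at most $4\lambda K^2\eta^2$. Every minimizer therefore has norm at most $2K\eta$, which is the resolution of the estimator. Improving the accuracy to a smaller inverse polynomial only makes the conclusion stronger.

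## 4 Generalization bounds and the weight norm

A generalization bound has more information than a regularizer, since it sees the sample and can examine the network near each training point. This does not help.

**Proposition 2.** *Let $L\ge3$, assume (H), and let $A$ be a $\delta$-valid bound of cost $T$. With probability at least $1-\delta-2/N$ over $S\sim P^n$, every network $W$ of size at most $N$ satisfies*
$$A^*(W,S)\ge1-1/N.$$

*Proof.* Call $S$ *certified* if some such $W$ has $A^*(W,S)<1-1/N$, and let $\kappa$ be the probability of this event under $P^n$.

Draw a list of $n+J$ independent examples from $P$, with $J=N^4$, and let $D$ be uniform on the list. Draw $S\sim D^n$ by choosing $n$ independent indices. With probability at least $1-N^{-2}$ the indices are distinct. Given this, $S\sim P^n$, and the remaining $J$ examples have law $P^J$ independently of $S$.

If $S$ is certified by $W$, apply Proposition 1 to $A(\cdot,S)$, $W$, $a=-2N$ and the remaining examples. Since $|f_W|\le N$ on $\mathcal X$, the network $W\oplus V$ misclassifies all $J$ of them. Thus, with conditional probability at least $1-1/N$,
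$$\operatorname{err}_D(f_{W\oplus V})\ge\frac J{J+n}\ge1-\frac1N>A(W\oplus V,S).$$
The bound is therefore violated with probability at least $\kappa-2/N$. For each list, it is violated with probability at most $\delta$. ∎

In particular, an efficient bound that depends only on $f_W$ and $S$ is vacuous even for a linear classifier that separates the data with a large margin. The same holds for a valid function space bound that can only be estimated. If the estimate has error $\eta$, adding $\eta$ to it gives a valid bound, so the original quantity is at least $1-1/N-2\eta$.

### 4.1 The price in path norm

The dead networks behind Proposition 2 have a large polynomial path norm. One might still hope for a bound that is insensitive to dead subnetworks of moderate norm and improves on the classical rate. Our main quantitative result rules this out. Put
$$\Lambda=C_2\,k^{10}q^2r^2.$$

**Proposition 3.** *Let $L\ge4$, assume (H), and let $A$ be a $\delta$-valid bound of cost $T$. Fix $\varepsilon\in[1/n,1/2]$ and $B=\Lambda\sqrt{\varepsilon n}$. With probability at least $1-\delta-1/N$ over $S\sim P^n$, every network $W$ of size at most $N$ with $|f_W|\le1$ on $\mathcal X$ satisfies*
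$$A^B(W,S)\ge(1-1/N)\,\varepsilon.$$
*It suffices that $A$ be valid for the distributions $D\le2\cdot80^kP$.*

The proof is in Section D. The preceding argument spends one gate on each hidden point, and it needs more than $n^2$ points to avoid repeated examples. Here a single gate acts on a random combination of about $\varepsilon n$ nearly orthogonal features, which costs about $\sqrt{\varepsilon n}$ in path norm.

We move mass $\varepsilon$ of $P$ onto the set where this gate fires. The sample still looks like a sample from $P$, but together with the weights it would reveal a satisfying assignment. We therefore resample the weights on the span of the affected training features. This makes the weights almost independent of the sample, while the gate keeps firing on almost all of the moved mass.

**Corollary 2.** *Let $L\ge4$, $n\ge2$ and $\Lambda\le B\le N$, and assume (H). Call $W$ admissible for $S$ if it has size at most $N$, $\|W\|\le B$, $|f_W|\le1$ on $\mathcal X$, and $yf_W(x)\ge1/2$ on $S$. For every $\delta$-valid bound of cost $T$, with probability at least $1-\delta-1/N$, all admissible $W$ satisfy*
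$$A^B(W,S)\ \ge\ (1-1/N)\min\Big\{\frac12,\ \frac{B^2}{\Lambda^2n}\Big\}.$$
*Conversely, there is a $\delta$-valid bound of cost $N^{O(1)}$ for which all admissible $W$ satisfy*
$$A^B(W,S)\ \le\ c_L\,\frac{B^2\log(2d+2)\log^3n+\log(1/\delta)}{n},$$
*where $c_L$ depends only on $L$.*

*Proof.* The first claim is Proposition 3. The second combines two known results.

Networks of path norm at most $2B$ have worst-case Rademacher complexity $\mathfrak R_n\le2^{O(L)}B\sqrt{\log(2d+2)/n}$ (Neyshabur et al., 2015; E and Wojtowytsch, 2020). Next, consider a loss with values in $[0,1]$ and an $H$-Lipschitz derivative. By Theorem 1 of Srebro et al. (2010), with probability $1-\delta$ every function in the class with zero empirical loss has risk $O(H\,\mathfrak R_n^2\log^3n+\log(1/\delta)/n)$.

Take a smooth loss that equals $1$ for $yf\le0$ and $0$ for $yf\ge1/4$. Let $A(W',S)$ be the resulting bound if $\|W'\|\le2B$ and $W'$ has margin $3/8$ on the inputs rounded to within $1/(16B)$. Otherwise let it be $1$. By the Lipschitz bound, this test implies margin $1/4$ on $S$ and is implied by margin $1/2$. ∎

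Suppose that the entropy is carried by $O(\log N)$ coordinates at constant resolution, as for uniform inputs. Under the nonuniform exponential time hypothesis, $\Lambda$ is then polylogarithmic in $N$. For fixed $L$ and $\delta$, and $N$ polynomial in $n$, the optimal rate is $\tilde\Theta(\min\{1,B^2/n\})$. This is the rate for each such distribution and each admissible network, however simple its function may be.

### 4.2 Necessity of the hypotheses

For the algorithms in this subsection, inputs are taken to have polynomially many bits.

**Depth.** Let $L=2$. Using $\sigma(z)=(z+|z|)/2$ and merging units, write
$$f_W(x)=v\cdot x+v_0+\sum_jc_j|w_j\cdot x+b_j|,$$
with distinct hyperplanes and $\|(w_j,b_j)\|_1=1$. The jumps of the gradient determine the $c_j$, and hence also $v$ and $v_0$. Therefore $\Omega(f_W)=\|v\|_1+|v_0|+\sum_j|c_j|$ is a function norm, computable in polynomial time. It is at most $\|W\|$, and $f_W$ has a representation of path norm at most $2\Omega(f_W)$. So $\Omega$ inherits the margin bound. This is a variant of the norms of Savarese et al. (2019) and Ongie et al. (2020).

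**Complexity.** Let $\Omega(f)$ be the length of the shortest prefix-free description of a network computing $f$. Equivalence of networks is in coNP, since one can guess activation patterns and solve a linear program. Thus $\Omega$ is computable in the polynomial hierarchy, and it has polynomial cost if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The training error plus $\sqrt{(\Omega(f)\ln2+\ln(1/\delta))/(2n)}$ is then an efficient and valid function space bound. It is small for every short network that fits the sample.

**Entropy.** If $f$ classifies the first half of $S$ correctly, its error is at most the mass of the examples absent from that half. This mass can be estimated on the second half. The resulting function space bound is small when $P$ has $o(n)$ atoms, so entropy of order $\log n$ is needed.

**The class of distributions.** Fix a reference classifier $f_0$. If $D\le\kappa P$ with $P$ known, then
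$$\operatorname{err}_D(f)\le\operatorname{err}_D(f_0)+\kappa P(\operatorname{sign}f\ne\operatorname{sign}f_0).$$
The first term can be estimated on $S$, and the second with polynomially many samples in $\kappa$ from $P$. Under the nonuniform exponential time hypothesis, Proposition 3 needs only $\kappa=(NT)^{O(1)}$. Hence the largest density ratio that a function space bound can tolerate is polynomially related to its cost, once that cost exceeds a fixed power of $N$.

## 5 Discussion and Conclusions

From two hidden layers onwards, and under Condition (H), a regularizer for ReLU networks cannot be at once efficient, a property of the function, and a guarantee of generalization. The obstacle is computational, because the minimal path norm has the last two properties. Dependence on the parametrization is thus a necessary feature of weight penalties. With three hidden layers, Corollary 2 shows that the path norm bound already has the best rate available over equivalent weights.

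These results do not say that function norm penalties are useless in training, since an optimizer need not find the memorizing networks that we construct. They do not restrict bounds that use properties of the learning algorithm, or bounds that succeed on the particular weights produced by training. Propositions 2 and 3 do not cover bounds that are valid for only one known input distribution, although Proposition 1 does cover regularizers adapted to it. The proofs use the exact zeros of the ReLU. We have not determined the sharp price in path norm for exactly two hidden layers.

# Supplementary Material

*Section A constructs the gate of Lemma 1. Section B shows that random points can be planted in a Gaussian hash. Sections C and D prove Propositions 1 and 3. We use $N\ge N_0$ and $2^{-k}\le N^{-100}$ without further comment. Distances between probability laws are in total variation.*

## A The periodic gate

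### A.1 Definitions

Define the periodic functions
$$\alpha(z)=\min\Big\{1,\ \sigma\Big(\frac{\operatorname{dist}(z,\{0,\frac14\}+\mathbb Z)}{\tau}-1\Big)\Big\},\qquad \beta(z)=\min\Big\{1,\ \sigma\Big(7-\frac{\langle z\rangle}{\tau}\Big)\Big\}.$$
Let $\bar\alpha$ equal $\alpha$ on $[-R,R]$ and let $\bar\beta$ equal $\beta$ on $[-4R,4R]$. Extend both continuously by constants. Since $R$ is a half-integer, $\bar\alpha(z)=1$ for $|z|\ge R$.

Give the $i$th variable the value $u_i$, and its negation the value $\frac14-u_i$. For a clause $c$, let $s_c(u)$ be the sum of the values of its three literals. Put
$$g_\varphi(u)=\sigma\Big(1-\sum_{i=1}^k\bar\alpha(u_i)-\sum_{c\in\varphi}\bar\beta(s_c(u))\Big).$$

### A.2 Proof of Lemma 1

Suppose that $g_\varphi(u)>0$. Then every $\bar\alpha(u_i)<1$. So $\|u\|_\infty<R$, and $\langle u_i-w_i/4\rangle<2\tau$ for some $w\in\{0,1\}^k$. This proves (b). If $w$ falsified a clause $c$, we would have $\langle s_c(u)\rangle\le6\tau$ and $|s_c(u)|\le4R$. Then $\bar\beta(s_c(u))=1$, a contradiction. Hence $w$ satisfies $\varphi$, which proves (a).

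Under the hypotheses of (c), every $\bar\alpha(u_i)$ is zero. Each $s_c(u)$ is within $3\tau$ of $\{\frac14,\frac12,\frac34\}+\mathbb Z$. Thus $\langle s_c(u)\rangle\ge\frac14-3\tau=7\tau$, and $\bar\beta(s_c(u))=0$.

For (d), each of $\bar\alpha,\bar\beta$ is a constant plus $O(R)$ units $\sigma(z-z_j)$. The coefficients are at most $80$ in absolute value, and $z_j\in\tau\mathbb Z\cap[-4R,4R]$. Each such unit has path norm $O(U+R)$, and there are $O(k^3R)$ of them. They form one new hidden layer, and the outer $\sigma$ forms another. Further layers cost nothing, because $\sigma(g_\varphi)=g_\varphi$. ∎

## B Planting points in a Gaussian hash

### B.1 Definitions

Let $\Phi:\mathcal X\to\mathbb R^M$ be a feature map with $M\le N^6$ and $\|\Phi(x)\|_1\le N^4$. Let $\gamma$ be the standard Gaussian measure on $k\times M$ matrices. A *shift* is a vector $\rho\in\{0,\frac14,\frac12,\frac34\}^k$, and shifts are added modulo one. Define
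$$G=G(\Theta,\rho)=\{x\in\mathcal X:\ \langle(\Theta\Phi(x)+\rho)_i\rangle\le\tau/4\ \text{ for all }i\}.$$
The corresponding box in the torus $\mathbb R^k/\mathbb Z^k$ has volume $p=80^{-k}$. For a distribution $Q$ on $\mathcal X$, put $Z=Q(G)/p$. We set $Q(\cdot\mid G)=Q$ when $Z=0$.

A tuple of points is *free* if the Gram matrix of its feature vectors is at least $k\,\mathrm{Id}$. Subtuples of a free tuple are free, and so is the empty tuple.

To *discretize* a matrix, clip its entries to $[-k,k]$ and round them to multiples of $2^{-k}$. Under $\gamma$, no entry is clipped except with probability $2^{-k}$. In that case discretization changes each coordinate of $\Theta\Phi(x)$ by at most $\tau/4$, for all $x\in\mathcal X$.

Put $\zeta=2^{-10k}$, and write $1\pm\zeta$ for a number in $[1-\zeta,1+\zeta]$.

### B.2 Two lemmas

The first lemma is a form of the smoothing estimate of Micciancio and Regev (2007).

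**Lemma 3.** *Consider a Gaussian vector of dimension at most $2^k$, with any mean and with covariance at least $k\,\mathrm{Id}$. Reduced modulo one, it has density $1\pm\zeta$.*

*Proof.* The Fourier coefficient of the density at an integer vector $\nu$ has modulus at most $e^{-2\pi^2k|\nu|^2}$. The sum over $\nu\ne0$ is at most $(1+3e^{-2\pi^2k})^{2^k}-1\le\zeta$. ∎

Consequently, a free tuple of length $m\le N^2+2$ satisfies
$$\gamma(x_1,\dots,x_m\in G)=(1\pm\zeta)p^m.\tag{1}$$
This remains true if $\gamma$ is translated by any fixed matrix.

Fix $\rho$. We compare two laws of $(\Theta,x_1,\dots,x_m)$.

- Under the *forward law* $\pi$, draw $\Theta\sim\gamma$, and then draw the $x_j$ independently from $Q(\cdot\mid G)$.
- Under the *backward law* $\pi'$, draw the $x_j$ independently from $Q$. If the tuple is free, draw $\Theta$ from $\gamma$ conditioned on $x_1,\dots,x_m\in G$. Otherwise draw $\Theta\sim\gamma$.

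A similar exchange of sampling order underlies preimage sampling in lattice cryptography (Gentry et al., 2008).

**Lemma 4.** *Let $0\le m\le N^2$, and suppose that a tuple drawn from $Q^{m+2}$ is free with probability at least $1-2^{-15k}$. Let $F$ be the event that $(x_1,\dots,x_m)$ is free. Then*

- *(a) $\mathbb E_{\pi'}[(Z-1)^2\mathbf 1_F]\le4^{-k}$;*
- *(b) $\pi$ and $\pi'$ are at distance at most $N^{-40}$.*

*Proof.* For $j\in\{1,2\}$,
$$\mathbb E_{\pi'}[Z^j\mathbf 1_F]=\mathbb E_{Q^{m+j}}\left[\mathbf 1_F\,\frac{\gamma(x_1,\dots,x_{m+j}\in G)}{p^j\,\gamma(x_1,\dots,x_m\in G)}\right].$$
By (1), the ratio is $1\pm3\zeta$ when the longer tuple is free. On $F$ it always lies in $[0,p^{-2}]$. Expanding the square gives
$$\mathbb E_{\pi'}[(Z-1)^2\mathbf 1_F]\le9\zeta+2\cdot2^{-15k}+2^{-15k}\,6400^k\le4^{-k}.$$

Let $E=F\cap\{|Z-1|\le2^{-k/2}\}$. By (a) and Markov's inequality, $\pi'(E^c)\le2^{-15k}+2^{-k}$. On $E$,
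$$\frac{d\pi}{d\pi'}=\frac{\gamma(x_1,\dots,x_m\in G)}{p^mZ^m}\ge(1-\zeta)(1-m2^{-k/2}).$$
The distance is therefore at most $2^{-15k}+2^{-k}+\zeta+m2^{-k/2}\le N^{-40}$. ∎

## C Proof of Proposition 1

**Features.** Call $x,x'$ *separated* if $|x_i-x_i'|\ge1/q$ for some $i\in I$. Take $\Phi(x)=3qk\,(x_I,1)$. Every single point is free, and we claim that every separated pair is free.

Let $\nu$ be the length of $s(x_I,1)+s'(x_I',1)$. In a separating coordinate,
$$s'(x_i'-x_i)=(sx_i+s'x_i')-(s+s')x_i.$$
Hence $|s'|\le2q\nu$, and likewise $|s|\le2q\nu$. Thus $|s\Phi(x)+s'\Phi(x')|^2\ge k(s^2+s'^2)$, as claimed.

**Seeds.** Independently for each example $(x_j,y_j)$, draw a uniform shift $\rho_j$. Then draw $\Theta_j$ from $\gamma$ conditioned on $x_j\in G(\Theta_j,\rho_j)$. Put $\xi_j=(y_j,\Theta_j,\rho_j)$. By the *null law* we mean the law under which these three components are independent, with the label marginal of $P$, the measure $\gamma$, and a uniform shift.

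Consider a label $y$ of probability at least $2^{-k}$, and let $Q$ be the law of $x$ given $y$. A pair drawn from $Q$ fails to be separated with probability at most $2^{2k-h}\le2^{-18k}$. Lemma 4(a) with $m=0$ gives $\mathbb E_\gamma(Z-1)^2\le4^{-k}$ for every shift.

Given $y_j=y$ and $\rho_j$, equation (1) shows that $\Theta_j$ has density $(1\pm2\zeta)Z$ with respect to $\gamma$. Its law is therefore within $2^{-k}$ of $\gamma$. At most one label has probability below $2^{-k}$. So each $\xi_j$ is within $2^{1-k}$ of the null law.

**The network.** Let $\hat\Theta_j$ be the discretization of $\Theta_j$, and take $R=N^5+\frac12$. For $\xi=(\xi_j)_{j\le J}$, let $V(\varphi,\xi)$ compute
$$a\sum_{j=1}^Jy_j\,g_\varphi\big(\hat\Theta_j\Phi(x)+\rho_j\big).$$
The arguments of the gates are affine, and on $\mathcal X$ their coordinates are less than $R$ in absolute value. By Lemma 1, this network can be built at depth $L\ge3$ with size $N^{O(1)}$. It is dead if $\varphi$ is unsatisfiable.

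Apply Lemma 2 to $W\oplus V(\varphi,\xi)$, with $t=A^*(W)$ and independent null seeds. It gives a satisfiable $\varphi$, which does not depend on the examples. Fix a satisfying assignment $w$. Let $\xi^w$ be obtained from $\xi$ by adding $w/4$ to every shift. This operation preserves the null law. We take $V=V(\varphi,\xi^w)$, with $\xi$ the seeds drawn from the examples.

**Verification.** Property 3 fails with probability at most $N^{-2}+J2^{1-k}$.

No entry of any $\Theta_j$ is clipped, except with probability $3J2^{-k}$. In that case the argument of the $j$th gate at $x_j$ is within $\tau/2$ of $w/4$ modulo one, in every coordinate. By Lemma 1(c), this gate equals $1$ at $x_j$.

Now let $x$ be independent of $\xi_j$. In each coordinate, at most two of the four possible shifts put the argument within $2\tau$ of $\{0,\frac14\}+\mathbb Z$. By Lemma 1(b), the $j$th gate is nonzero at $x$ with probability at most $2^{-k}$ under the null law. Under the actual law, this probability is at most $3\cdot2^{-k}$.

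Taking $x=x_i$ for $i\ne j$ gives property 1, except with additional probability $3J^22^{-k}$. Taking a fresh input and using Markov's inequality gives property 2, except with probability $3JN2^{-k}$. The failure probabilities sum to less than $1/N$. ∎

## D Proof of Proposition 3

### D.1 Nearly orthogonal features

Call a tuple *nearly orthogonal* if its Gram matrix $\Gamma$ satisfies $\|\Gamma-2k\,\mathrm{Id}\|_{\mathrm{op}}\le10^{-3}$. Such a tuple is free, and its subtuples are nearly orthogonal. We use a piecewise linear version of random Fourier features (Rahimi and Recht, 2007).

**Lemma 5.** *Let $1\le m'\le N^2$. Suppose that a pair drawn from $Q$ is separated with probability at least $1-2^{-18k}$. There are an integer $\Delta=O(k\sqrt{m'})$ and $M=6k\Delta^2$ functions $t_l:\mathcal X\to[-1,1]$ with the following properties.*

- *Each $t_l$ is computed on $\mathcal X$ by a depth-two network of size $N^{O(1)}$ and path norm $O(k^2q^2r^2)$.*
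- *For $\Phi=(t_l/\Delta)_{l\le M}$, a tuple drawn from $Q^{m'}$ is nearly orthogonal with probability at least $1-2^{-15k}$.*

*Proof.* The triangle wave $\psi(z)=4\langle z\rangle-1$ has mean zero and mean square $1/3$ over a period. Draw $v\sim\mathcal N(0,q^2k\,\mathrm{Id}_r)$, and draw $b$ uniformly from $[0,1]$. For separated $x,x'$, the variable $v\cdot(x_I-x_I')$ has variance at least $k$. The variable $v\cdot x_I+b$ is uniform modulo one and independent of $v$. By Lemma 3,
$$\big|3\,\mathbb E\,\psi(v\cdot x_I+b)\,\psi(v\cdot x_I'+b)\big|\le\zeta.$$

Clip the entries of $v$ to $[-qk,qk]$, and round $v$ and $b$ to multiples of $2^{-k}$. Let $t(x)=\psi(v\cdot x_I+b)$ with these modified parameters. Clipping occurs with probability at most $2re^{-k/2}$, and $\psi$ is $4$-Lipschitz. Thus, for a pairwise separated tuple, the vector $\chi=\sqrt3\,(t(x_j))_{j\le m'}$ has a second moment matrix $\Sigma$ whose entries are within $N^{-60}$ of those of the identity. In particular $\|\Sigma-\mathrm{Id}\|_{\mathrm{op}}\le N^{-58}$.

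On $\mathcal X$, the argument of $\psi$ is at most $kqr+1$ in absolute value. So $t$ needs $O(kqr)$ units, each of path norm $O(kqr)$.

Take $M$ independent copies. Then $\Gamma=\frac{2k}M\sum_l\chi_l\chi_l^\top$. The matrices $\chi_l\chi_l^\top-\Sigma$ are centered and have norm at most $3m'$. Their second moments have norm at most $6m'$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives, for $0<\theta\le1$,
$$\Pr\Big[\Big\|\frac1M\sum_l\chi_l\chi_l^\top-\Sigma\Big\|_{\mathrm{op}}>\theta\Big]\le2m'\exp\Big(-\frac{M\theta^2}{16m'}\Big).$$
Choose $\theta=10^{-3}/(4k)$, and $\Delta=\lceil Ck\sqrt{m'}\rceil$ with $C$ a large absolute constant. The right side is then at most $2^{-16k}$, and outside this event the tuple is nearly orthogonal.

A random tuple fails to be pairwise separated with probability at most $m'^2\,2^{-18k}\le2^{-16k}$. By Fubini's theorem, some fixed choice of features has the required property. ∎

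These features satisfy $M\le N^6$ and $\|\Phi(x)\|_1\le6k\Delta\le N^4$, as Section B requires.

### D.2 The alternative distribution

Choose a label $y_*$ of probability at least $1/2$, and let $Q$ be the law of $x$ given $y_*$. Since $\varepsilon\le1/2$, there is a probability measure $P_0$ with
$$P=\varepsilon\,(Q\otimes\delta_{y_*})+(1-\varepsilon)P_0.$$
A pair drawn from $Q$ fails to be separated with probability at most $4\cdot2^{-h}\le2^{-18k}$. Put $m_0=\lceil2\varepsilon n\rceil+k$, and fix $\Phi$ from Lemma 5 with $m'=m_0+3$. Note that $m'=O(k\varepsilon n)$ and $m'\le N^2$. Define
$$D_{\Theta,\rho}=\varepsilon\,\big(Q(\cdot\mid G)\otimes\delta_{y_*}\big)+(1-\varepsilon)P_0.$$
If $Z\ge1/2$, then $D_{\Theta,\rho}\le2\cdot80^kP$. By Lemma 4(a) with $m=0$, we have $Z\ge1/2$ except with $\gamma$-probability $4^{1-k}$.

Consider the following experiment.

1. Draw $\Theta\sim\gamma$ and a uniform shift $\rho$.
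2. Draw $S\sim D_{\Theta,\rho}^n$, using an independent coin to choose the mixture component of each example. Let $x_1,\dots,x_m$ be the inputs drawn from the first component.
3. Let $\Pi$ be the orthogonal projection onto the span of $\Phi(x_1),\dots,\Phi(x_m)$. Draw a fresh $\Theta'\sim\gamma$, and put
$$\tilde\Theta=\Theta(\mathrm{Id}-\Pi)+\Theta'\Pi.$$

As $\mathbb E\,2^m\le e^{\varepsilon n}$, we have $m\le m_0$ except with probability $2^{-k}$.

**Lemma 6.** *The law of $(S,\tilde\Theta,\rho)$ is within $2N^{-40}$ of $P^n\otimes\gamma\otimes\mathrm{Unif}$.*

*Proof.* Condition on $\rho$ and on the coins, with $m\le m_0$. By Lemma 4(b), we may replace the forward law of $(\Theta,x_1,\dots,x_m)$ by the backward law at a cost of $N^{-40}$. The $x_j$ are then independent draws from $Q$, as they are when $S\sim P^n$.

Given the $x_j$, the conditioning on $\Theta$ involves only $\Theta\Pi$. Under $\gamma$, this matrix is independent of $\Theta(\mathrm{Id}-\Pi)$. So $\tilde\Theta$ has law $\gamma$ conditionally on $S$ and $\rho$. Averaging over the coins, and adding $2^{-k}$ for the event $m>m_0$, proves the lemma. ∎

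Call a point $x$ *preserved* if
$$\|(\tilde\Theta-\Theta)\Phi(x)\|_\infty\le\tau/4\qquad\text{and}\qquad\|\Theta\Phi(x)\|_\infty\le5k.$$

**Lemma 7.** *With probability at least $1-2N^{-39}$, the preserved points have mass at least $1-1/N$ under $Q(\cdot\mid G)$.*

*Proof.* Draw one more point $x_0\sim Q(\cdot\mid G)$. Condition on $\rho$ and on the coins, with $m\le m_0$. Apply Lemma 4(b) to the $m+1$ points $x_0,\dots,x_m$, which is allowed because $m+3\le m'$. Under the backward law, these points are nearly orthogonal except with probability $2^{-15k}$. Fix such a tuple.

Let $\Gamma_m$ be the Gram matrix of $x_1,\dots,x_m$, and let $c=(\Phi(x_j)\cdot\Phi(x_0))_{1\le j\le m}$. Then $|c|\le10^{-3}$ and $\Gamma_m\succeq k\,\mathrm{Id}$, so
$$|\Pi\Phi(x_0)|^2=c^\top\Gamma_m^{-1}c\le10^{-6}/k.$$
Also $|\Phi(x_0)|^2\le3k$.

The matrix $\Theta$ is Gaussian conditioned on $E=\{x_0,\dots,x_m\in G\}$. We show that its rows $\Theta_i$ remain subgaussian. For a fixed vector $v$ and real $\lambda$, completing the square and using (1) gives
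$$\mathbb E_\gamma\big[e^{\lambda\Theta_iv}\mid E\big]=e^{\lambda^2|v|^2/2}\,\frac{\gamma(\Theta+\lambda e_iv^\top\in E)}{\gamma(E)}\le2e^{\lambda^2|v|^2/2}.$$
Hence, for $v\ne0$,
$$\Pr[\,|\Theta_iv|>s\mid E\,]\le4\exp\big(-s^2/(2|v|^2)\big).$$
The rows of $\Theta'$ obey the same bound.

Apply this to $\Theta$ and $\Theta'$ with $v=\Pi\Phi(x_0)$ and $s=\tau/8$. Apply it also to $\Theta$ with $v=\Phi(x_0)$ and $s=5k$. Each of these $3k$ probabilities is at most $4e^{-4k}$. Since $(\tilde\Theta-\Theta)\Phi(x_0)=(\Theta'-\Theta)\Pi\Phi(x_0)$, the point $x_0$ is preserved except with conditional probability $2^{-k}$.

In the original experiment, $x_0$ therefore fails to be preserved with probability at most $N^{-40}+3\cdot2^{-k}\le2N^{-40}$. Markov's inequality completes the proof. ∎

### D.3 Conclusion of the proof

Take $R=6k+\frac12$. For a matrix $\tilde\Theta$ with discretization $\hat\Theta$ and a shift $\rho$, let $V(\varphi,\tilde\Theta,\rho)$ compute
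$$-2y_*\,g_\varphi\big(\hat\Theta\Phi(x)+\rho\big).$$
Outside $\mathcal X$, the map $\Phi$ is given by the networks of Lemma 5. By Lemma 1(a), $V$ is dead whenever $\varphi$ is unsatisfiable.

Each coordinate of the argument is computed at depth two, with path norm
$$U\le k\cdot\frac M\Delta\cdot O(k^2q^2r^2)+1=O\big(k^5q^2r^2\sqrt{m'}\big).$$
By Lemma 1(d), $V$ can be built at depth $L\ge4$ with size $N^{O(1)}$, and
$$\|V\|=O(k^4U)\le C_2k^{10}q^2r^2\sqrt{\varepsilon n}=B.$$

Call $S$ *certified* if some $W$ as in the proposition has $A^B(W,S)<(1-1/N)\varepsilon$. Let $\kappa$ be the probability of this event under $P^n$. For each certified $S$, choose such a network $W_S$. Apply Lemma 2 to the score $A(\cdot,S)$ and the networks $W_S\oplus V(\varphi,\tilde\Theta,\rho)$, with $t=A^B(W_S,S)$ and seed law $\gamma\otimes\mathrm{Unif}$. It gives a satisfiable formula $\varphi_S$, and we choose a satisfying assignment $w_S$. All these choices are from finite sets, and taking the first in a fixed order makes them measurable. Put
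$$W'=W_S\oplus V(\varphi_S,\tilde\Theta,\rho+w_S/4).$$

Under $P^n\otimes\gamma\otimes\mathrm{Unif}$, the pair $(\tilde\Theta,\rho+w_S/4)$ has law $\gamma\otimes\mathrm{Unif}$ given $S$. Under that law, the event
$$S\text{ is certified and }A(W',S)<(1-1/N)\varepsilon\tag{2}$$
therefore has probability at least $\kappa-N^{-2}$. By Lemma 6, it has probability at least $\kappa-N^{-2}-2N^{-40}$ in the experiment of Section D.2.

Except with probability $N^{-30}$ in that experiment, three further statements hold: $Z\ge1/2$, no entry of $\tilde\Theta$ is clipped, and the conclusion of Lemma 7 is true. Assume these statements and (2), and let $x\in G$ be preserved.

Membership in $G$, preservation and discretization each contribute an error of at most $\tau/4$. So the argument of the gate at $x$ is within $3\tau/4$ of $w_S/4$ modulo one, in every coordinate. Its coordinates are less than $R$ in absolute value. By Lemma 1(c), the gate equals $1$, and
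$$y_*f_{W'}(x)=y_*f_{W_S}(x)-2\le-1.$$
It follows that
$$\operatorname{err}_{D_{\Theta,\rho}}(f_{W'})\ge(1-1/N)\varepsilon>A(W',S).$$

Thus, with probability at least $\kappa-1/N$, we have $Z\ge1/2$ and the bound is violated for $D_{\Theta,\rho}$. For each $(\Theta,\rho)$ with $Z\ge1/2$, the sample has law $D_{\Theta,\rho}^n$ and $D_{\Theta,\rho}\le2\cdot80^kP$. A violation therefore has conditional probability at most $\delta$. Hence $\kappa\le\delta+1/N$. ∎
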